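\documentclass{article}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{parskip}
\usepackage[round,comma,authoryear]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}

\title{Optimal Tracking Bounds for Exponential Smoothing\\ with Known and Unknown Covariances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Simple Exponential Smoothing tracks the trend of a trend-stationary process. Bernardi, Lanconelli and Lauria bounded its asymptotic mean squared error in terms of the smoothing parameter, the autocovariance of the noise and a bound $K$ on the increments of the trend. We determine the smallest bound that any estimator can achieve under their assumptions. It is always strictly smaller than theirs, and can be of smaller order in $K$. We then construct a smoother that uses only $K$. For every strictly stationary noise, with no mixing or ergodicity condition, its error is at most nine times their bound at the best smoothing parameter. It is within a constant of the optimal bound whenever the spectral measure is doubling at the origin. For weakly stationary noise no constant can replace nine: the exact cost of not knowing the autocovariance is a factor of order $(\log\log(1/K))^2$. Finally, we characterize the autocovariances for which Simple Exponential Smoothing itself is optimal up to a constant.
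\end{abstract}

\allowdisplaybreaks

\section{Introduction}

Simple Exponential Smoothing (SES), which goes back to \citet{brown}, summarizes observations $X_1,X_2,\dots$ through the recursion
\begin{align}\label{ses}
S_{t+1}=S_t+\alpha(X_{t+1}-S_t),\qquad S_1=X_1,
\end{align}
with smoothing parameter $0<\alpha<1$. It gives optimal forecasts in the models of \citet{muth}, and it often performs well far from those models; see the survey of \citet{gardner}.

\citet{bll} explained this robustness by reading \eqref{ses} as a stochastic gradient scheme. They consider $X_t=m_t^\star+\epsilon_t$, where the noise is weakly stationary with autocovariance $\gamma$ and the trend moves by at most $K$ per step. Their main theorem, in which $S_t$ is called $\hat m_{t+1}$, states that
\begin{align}\label{bll}
\limsup_{t\to\infty}\E[(S_t-m_t^\star)^2]\le\frac{\alpha}{2-\alpha}\sum_{k\in\mathbb Z}\gamma(k)(1-\alpha)^{|k|}+\frac{(1-\alpha)^2}{\alpha^2}K^2 .
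\end{align}
The trend $m_t^\star=Kt$ gives equality, so a better bound requires a different estimator. Moreover, the best $\alpha$ depends on $\gamma$, which under these assumptions cannot in general be identified from the data.

Later work has widened the class of algorithms. \citet{donker} bound the mean squared error of explicit and implicit gradient filters with a given learning rate. \citet{brock} obtain bounds that are uniform over classes of weights, exponential weights included, under mixing and boundedness conditions. SES is also a kernel smoother \citep{gijbels}, and the choice of a bandwidth under unknown dependence has been studied by \citet{hart}, \citet{hall} and \citet{krivobokova}, among others. Those methods estimate or mimic the dependence and need structural conditions on the noise. For Gaussian noise with known covariance, linear estimators of a linear functional are minimax up to a constant \citep{ibragimov,donoho}.

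In this paper we improve \eqref{bll} in two ways. First, we replace its right-hand side by the smallest value that any estimator can achieve under the same assumptions (Theorem \ref{t:opt}). Second, and this is our main result, we remove the need to know $\gamma$ (Theorem \ref{t:main}). For strictly stationary noise, a single smoother satisfies \eqref{bll} up to the factor $9$ for all $\alpha$ and $\gamma$ at once, and it attains the optimal order in cases where SES cannot. Under weak stationarity alone the factor must grow, and we find its exact order (Theorem \ref{t:price}). Theorem \ref{t:ses} identifies when \eqref{bll}, at the best $\alpha$, is already of optimal order.

The paper is organized as follows. Section \ref{s:frame} introduces the optimal bound and the new smoother. Section \ref{s:main} states the results, Section \ref{s:ex} works out moving average and autoregressive examples, and Section \ref{s:proof} contains the proofs.

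\section{Exponential Smoothing and Penalized Regression}\label{s:frame}

Let $\mu$ be the spectral measure of $\gamma$, so that $\gamma(k)=\int_{[-\pi,\pi]}e^{ik\lambda}d\mu(\lambda)$. Set
\[
u=u(\lambda)\coloneqq 1-e^{-i\lambda},\qquad F(\delta)\coloneqq\mu\{|u|\le\delta\}\quad(0<\delta\le\infty).
\]
We will often use $|u|\le\min(2,|\lambda|)$ and $|1+bu|^2=1+b(b+1)|u|^2$. We write $\Delta x_s=x_s-x_{s-1}$, and $\{e_t\}_{t\in\mathbb Z}$ denotes any centred sequence with autocovariance $\gamma$.

A real sequence $g=(g_k)_{k\ge0}\in\ell^1$ defines the linear estimator
\begin{align}\label{lin}
X_t-\sum_{k=0}^{t-2}g_k\,\Delta X_{t-k}
\end{align}
of $m_t^\star$. Its bias is at most $K\|g\|_1$ in absolute value, and its variance converges to
\[
Q(g)\coloneqq\E\Big[\Big(e_0-\sum_{k\ge0}g_k\Delta e_{-k}\Big)^2\Big]=\int|1-u\hat g|^2d\mu,\qquad \hat g(\lambda)\coloneqq\sum_{k\ge0}g_ke^{-ik\lambda}.
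\]
Since $|\hat g|\le\|g\|_1$, we have
\begin{align}\label{Qlow}
Q(g)\ge\int(1-\|g\|_1|u|)_+^2\,d\mu\ge\frac14F\Big(\frac1{2\|g\|_1}\Big).
\end{align}
A moving average with probability weights $(w_k)_{k\ge0}$ corresponds to $g_k=\sum_{j>k}w_j$. In that case $1-u\hat g=\hat w$, and $\|g\|_1$ is the mean lag $\sum_k kw_k$.

SES corresponds to $g_k=(1-\alpha)^{k+1}$. We index it by its mean lag $b=(1-\alpha)/\alpha$ and write $S_t(b)$, with $S_t(0)=X_t$. Its transfer function is $1/(1+bu)$ and its limiting variance is
\begin{align}\label{V}
V(b)\coloneqq\int\frac{d\mu}{|1+bu|^2}=\frac1{2b+1}\sum_{k\in\mathbb Z}\gamma(k)\Big(\frac b{b+1}\Big)^{|k|}.
\end{align}
The right-hand side of \eqref{bll} is therefore $V(b)+K^2b^2$. Define
\begin{align*}
B(\gamma,K)\coloneqq\min_{b\ge0}\{V(b)+K^2b^2\},\qquad R(\gamma,K)\coloneqq\inf_{g\in\ell^1}\{Q(g)+K^2\|g\|_1^2\}.
\end{align*}
Thus $B$ is the bound \eqref{bll} optimized with full knowledge of $\gamma$. The number $R$ is the value of a convex problem, the $\ell^1$-penalized regression of the noise on its own increments.

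We now define a smoother that does not involve $\gamma$. For $b\ge0$, apply SES repeatedly, with the decreasing mean lags
\[
b_j\coloneqq\tfrac{19}{20}\,20^{-j}\,b,\quad j\ge0,\qquad\text{so that }\sum_{j\ge0}b_j=b.
\]
The output of this cascade is
\begin{align}\label{cascade}
Y_t(b)\coloneqq\sum_{k\ge0}w_k(b)X_{\max(t-k,1)},\qquad\sum_{k\ge0}w_k(b)z^k=\prod_{j\ge0}\frac1{1+b_j(1-z)}.
\end{align}
The weights $w(b)$ are the law of a sum of independent geometric variables on $\{0,1,\dots\}$ with means $b_j$. The mean lag is $b$ and the limiting variance is
\[
\widetilde V(b)\coloneqq\int\prod_{j\ge0}|1+b_ju|^{-2}\,d\mu .
\]
The \emph{min--max smoother} is
\begin{align}\label{minmax}
\widetilde m_t\coloneqq\min_{0\le a\le\sqrt t}\ \max_{a\le b\le\sqrt t}\ \big\{Y_t(b)+K(2a-b)\big\}.
\end{align}
It is well defined and measurable because $Y_t(b)$ is continuous in $b$.

\begin{remark}
Cascades of exponential kernels with geometrically spaced time constants appear in the scale-space theory of \citet{lindeberg}. Comparing estimates across scales is the idea of \citet{lepski} and \citet{gn}. There the variance is known and the bias is not, whereas in \eqref{minmax} the roles are exchanged. Pointwise analysis through a min--max formula is familiar from isotonic regression and from \citet{chatterjee}.
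\end{remark}

\section{Assumptions and statement of the main results}\label{s:main}

Our two assumptions are those of \citet{bll}.

\begin{assumption}[Trend-stationarity]\label{a1}
We observe $X_t=m_t^\star+\epsilon_t$ for $t\ge1$, where the $m^\star_t$ are real numbers, $\E[\epsilon_t]=0$ and $\E[\epsilon_t\epsilon_s]=\gamma(t-s)$.
\end{assumption}

\begin{assumption}[Lipschitz trend]\label{a2}
For some $K>0$ we have $|m_{t+1}^\star-m_t^\star|\le K$ for all $t\ge1$.
\end{assumption}

Let $\cP(\gamma,K)$ be the set of laws of $\{X_t\}$ that satisfy both assumptions. Let $\cP_s(\gamma,K)$ be the subset on which the noise is strictly stationary. An estimator $\varphi$ is a sequence of Borel functions $\varphi_t$ of $(X_1,\dots,X_t)$, and its asymptotic error over a class $\cP$ is
\[
\cE(\varphi,\cP)\coloneqq\limsup_{t\to\infty}\ \sup_{\cP}\ \E[(\varphi_t-m_t^\star)^2].
\]
The first theorem identifies the best possible right-hand side in \eqref{bll}.

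\begin{theorem}[The optimal bound]\label{t:opt}
Fix any autocovariance $\gamma$ and any $K>0$.
\begin{enumerate}
\item[(i)] We have $\min_\varphi\cE(\varphi,\cP(\gamma,K))=R(\gamma,K)$, and a linear estimator attains the minimum. For every $\alpha\in\,]0,1[$, this value is strictly smaller than the right-hand side of \eqref{bll}.
\item[(ii)] If $\gamma(k)\to0$ as $k\to\infty$, then for every estimator there is a single law in $\cP(\gamma,K)$ under which $\limsup_t\E[(\varphi_t-m_t^\star)^2]\ge R(\gamma,K)$.
\item[(iii)] Every estimator satisfies $\cE(\varphi,\cP_s(\gamma,K))\ge\frac3{10}R(\gamma,K)$, even if the noise is known to be Gaussian.
\end{enumerate}
\end{theorem}

Our main theorem concerns the smoother \eqref{minmax}, which uses only $K$.

\begin{theorem}[Unknown covariances]\label{t:main}
Let Assumptions \ref{a1} and \ref{a2} hold with strictly stationary noise. For every $t\ge1$ and every $b\in[0,\sqrt t]$,
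\begin{align}\label{finite}
\E[(\widetilde m_t-m_t^\star)^2]^{1/2}\le2Kb+\frac{19}9\,\widetilde V(b)^{1/2}+r_t\,\gamma(0)^{1/2},
\end{align}
where $r_t\coloneqq4(1+2\sqrt t)\big(1+\frac1{2\sqrt t}\big)^{-t}\to0$. Moreover, $\widetilde\cE\coloneqq\cE(\widetilde m,\cP_s(\gamma,K))$ satisfies the following bounds.
\begin{enumerate}
\item[(i)] For all $\gamma$ and $K$,
\[
\widetilde\cE\le9B(\gamma,K)=9\inf_{0<\alpha<1}\Big\{\frac{\alpha}{2-\alpha}\sum_{k\in\mathbb Z}\gamma(k)(1-\alpha)^{|k|}+\frac{(1-\alpha)^2}{\alpha^2}K^2\Big\}.
\]
\item[(ii)] If $F(2\delta)\le DF(\delta)$ for all $\delta>0$, then $\widetilde\cE\le C_DR(\gamma,K)$ for all $K$, where $C_D$ depends only on $D$.
\item[(iii)] For every $\eta>0$ there is $C_\eta$ such that $\widetilde\cE\le C_\eta K^{-\eta}R(\gamma,K)$ for all $K\le1$ and all $\gamma$ with $\gamma(0)\le1$.
\end{enumerate}
\end{theorem}

The doubling condition in (ii) holds whenever $\mu$ has, near the origin, a density comparable to a power of $|\lambda|$. This includes all stationary ARMA and ARFIMA noises. By (iii) and Theorem \ref{t:opt}(iii), the min--max smoother has the optimal exponent in $K$ for every autocovariance.

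Strict stationarity cannot be dropped from Theorem \ref{t:main}(i), whatever the estimator and the constant. The next theorem gives the exact order of the loss.

\begin{theorem}[The cost under weak stationarity]\label{t:price}
There are absolute constants $c,C,K_0>0$ such that, for $0<K\le K_0$,
\[
c\Big(\log\log\frac1K\Big)^2\le\inf_\varphi\ \sup_{\gamma:\,0<\gamma(0)\le1}\frac{\cE(\varphi,\cP(\gamma,K))}{B(\gamma,K)}\le C\Big(\log\log\frac1K\Big)^2 .
\]
Here $\varphi$ may depend on $K$ but not on $\gamma$.
\end{theorem}

The last theorem compares well-tuned SES with the best of all estimators.

\begin{theorem}[Efficiency of SES]\label{t:ses}
Let $\gamma(0)>0$.
\begin{enumerate}
\item[(i)] The ratio $B(\gamma,K)/R(\gamma,K)$ is bounded over $K>0$ if and only if there is a constant $C$ such that
\begin{align}\label{cond}
W(\delta)\coloneqq\int\min\Big(1,\frac{\delta^2}{|u|^2}\Big)d\mu\le CF(\delta)\quad\text{for all }\delta>0 .
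\end{align}
\item[(ii)] If $\gamma(k)\ge0$ for all $k$, then $B(\gamma,K)\le3R(\gamma,K)$ for all $K$.
\item[(iii)] Let $\gamma$ be completely monotone, that is, $\gamma(k)=\int_{[0,1]}\theta^{|k|}d\rho(\theta)$ for a finite positive measure $\rho$. Then $V(\|g\|_1)\le\frac98Q(g)$ for all $g\in\ell^1$. In particular $B(\gamma,K)\le\frac98R(\gamma,K)$ for all $K$.
\end{enumerate}
\end{theorem}

\begin{remark}
Knowledge of $K$ is needed in Theorem \ref{t:main}. The sequence $\pm(-1)^t$, with one fair random sign, is a strictly stationary noise around the trend $0$, and for it $B(\gamma,K)\to0$ as $K\to0$. Each of its two paths is also a noiseless trend with $K=2$, for which $B=0$. An estimator that knows neither $\gamma$ nor $K$ cannot have vanishing error in both cases.
\end{remark}

\begin{remark}
We do not claim that the constants $9$, $3$ and $3/10$ are best possible. We also do not know whether some estimator using only $K$ satisfies Theorem \ref{t:main}(iii) with $\eta=0$.
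\end{remark}

\section{Examples}\label{s:ex}

We revisit the two noise models simulated by \citet{bll}. Here $\{\eta_t\}$ is a sequence of independent standard Gaussian variables, and the asymptotics for $B$ and $R$ refer to $K\to0$.

\subsection{The moving average case}

Let $\epsilon_t=(\eta_t+a\eta_{t-1})/\sqrt{1+a^2}$. If $a\ne-1$, the spectral density is positive at the origin. Then \eqref{cond} holds and well-tuned SES has the optimal order.

If $a=-1$, then $V(b)=1/((b+1)(2b+1))$ and $F(\delta)\asymp\min(\delta^3,1)$. By \eqref{Qlow} and \eqref{doub} below,
\[
B(\gamma,K)\sim\sqrt2\,K,\qquad R(\gamma,K)\asymp\inf_{b>0}\{b^{-3}+K^2b^2\}\asymp K^{6/5}.
\]
So the min--max smoother, without knowing $a$, has error of order $K^{6/5}$, while no choice of $\alpha$ brings \eqref{bll} below order $K$.

More generally, for $\epsilon_t=\Delta^r\eta_t$ with an integer $r\ge1$, we have $V(b)\asymp(1+b)^{-2}$ and $F(\delta)\asymp\min(\delta^{2r+1},1)$. The same smoother then attains the optimal order $K^{(4r+2)/(2r+3)}$, and $B$ remains of order $K$.

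\subsection{The autoregressive case}

Let $\epsilon_{t+1}=\theta\epsilon_t+\eta_t$ with $0\le\theta<1$. The autocovariance is completely monotone, so $R\ge\frac89B$ for all $\theta$ and $K$. The same holds for the long-memory autocovariances $(1+|k|)^{-d}$, $0<d<1$, which are mixtures of autoregressive ones.

For $\theta=0$ we have $V(b)=1/(2b+1)$. The triangular weights $w_k=2(n-k)_+/(n(n+1))$, of the type studied by \citet{sacks}, have mean lag $b=(n-1)/3$ and variance
\[
\frac{2(2n+1)}{3n(n+1)}\sim\frac89V(b)\qquad(n\to\infty).
\]
Hence the constant $9/8$ in the variance inequality of Theorem \ref{t:ses}(iii) is sharp. It also follows that $R\sim(4/3)^{1/3}K^{2/3}$ and $B/R\to(9/8)^{2/3}$ for white noise.

\section{Proof of the main results}\label{s:proof}

Throughout, $\|\cdot\|_2$ is the $L^2$ norm of a random variable and $\Gamma_t=(\gamma(r-s))_{r,s\le t}$. We call a law of $(X_1,\dots,X_t)$ \emph{admissible} if its covariance matrix is $\Gamma_t$ and its mean has increments bounded by $K$.

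We will use a simple extension property. Let $C$ be a positive semidefinite block matrix and let $\xi'$ be a centred vector with covariance $C_{11}$. Let $G$ be an independent centred Gaussian vector with covariance $C_{22}-C_{21}C_{11}^+C_{12}$, where $^+$ denotes the pseudoinverse. Then $(\xi',C_{21}C_{11}^+\xi'+G)$ has covariance $C$. By iterating this step and continuing the mean as a constant, we see that every admissible law is a marginal of a law in $\cP(\gamma,K)$.

\subsection{Proof of Theorem \ref{t:opt}}

For $0\le T<t$ let $I=\{s:\max(T,1)<s\le t\}$ and
\begin{align}\label{RTt}
R_{T,t}\coloneqq\min_{g,a}\Big\{\Big\|e_t-\sum_{s\in I}g_{t-s}\Delta e_s-\sum_{s=1}^Ta_se_s\Big\|_2^2+K^2\|g\|_1^2\Big\},
\end{align}
where $g$ is supported on $t-I$. The minimum exists: minimizing over $a$ is an orthogonal projection, and it leaves a continuous coercive function of $g$.

The next lemma combines the hardest one-dimensional subproblem of \citet{donoho} with a two-point noise, in the spirit of \citet{hodges}.

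\begin{lemma}\label{l:two}
Fix an admissible law of $(X_1,\dots,X_T)$ and a Borel function $\varphi_t$. The supremum of $\E[(\varphi_t-m_t^\star)^2]$ over the admissible extensions of this law to time $t$ is at least $R_{T,t}$. For $T=0$, the supremum over Gaussian admissible laws is at least $\frac3{10}R_{0,t}$.
\end{lemma}

\begin{proof}
Let $Z$ be the variable inside the norm in \eqref{RTt} at a minimizer. Put $v=\E[Z^2]$, $d=K\|g\|_1$ and $c_s=\E[Ze_s]$ for $1\le s\le t$. The optimality conditions are
\[
c_s=0\quad(s\le T),\qquad\Delta c_s=Kd\,\sigma_s\quad(s\in I),
\]
where $|\sigma_s|\le1$ and $\sigma_sg_{t-s}=|g_{t-s}|$. Hence all increments of $c$ are bounded by $Kd$. Also $v=c_t-\sum_{s\in I}g_{t-s}\Delta c_s=c_t-d^2$, so that
\[
c_t=v+d^2=R_{T,t}.
\]
If $v=0$, then $c_t=0$ and there is nothing to prove. Assume $v>0$.

The matrix $\Gamma_t-cc^\top/v$ is the covariance of $(e_s-Zc_s/v)_{s\le t}$, and its leading block is $\Gamma_T$. By the extension property it is the covariance of a centred vector $\xi$ whose first $T$ coordinates have the law of the given noise. Let $m^\circ$ be the given mean, continued as a constant, or zero if $T=0$.

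Choose $\tau>0$ with $\tau d\le v$, and put $y=\sqrt{\tau^2+v}$. For $\theta\in\{-\tau,\tau\}$, let $U$ be independent of $\xi$ with $\mathbb P(U=\pm y)=\frac12(1\pm\theta/y)$. Then $U$ has mean $\theta$ and variance $v$. Therefore
\[
X=m^\circ+Uc/v+\xi
\]
is an admissible extension, and $m_t^\star=m_t^\circ+\theta c_t/v$.

Give $\theta$ the uniform prior. Its posterior variance given $(U,\xi)$ is $\tau^2(1-\tau^2/y^2)=\tau^2v/(\tau^2+v)$. So for one of the two values of $\theta$,
\[
\E[(\varphi_t-m_t^\star)^2]\ge\frac{c_t^2}{v^2}\cdot\frac{\tau^2v}{\tau^2+v}.
\]
If $d>0$, the choice $\tau=v/d$ makes the right-hand side equal to $c_t$. If $d=0$, it tends to $c_t=v$ as $\tau\to\infty$.

For the last claim take $\xi$ Gaussian and $U\sim N(\theta,v)$, where $\theta=\pm\tau'$ and $\tau'=\min(\tau,\sqrt v)$. Let $p_\pm$ be the two densities of $U$. The Bayes risk for $\theta$ is at least
\[
\tau'^2\int\min(p_+,p_-)\ge\tau'^2\,\mathbb P(|N(0,1)|>1)\ge\frac3{10}\cdot\frac{\tau^2v}{\tau^2+v},
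\]
and we conclude in the same way.
\end{proof}

\emph{Parts (i) and (iii).} Finitely supported sequences are dense in $\ell^1$ and $Q$ is continuous, so $R_{0,t}\downarrow R$. The estimator \eqref{lin} built at time $t$ from a minimizer of $R_{0,t}$ has error at most $R_{0,t}$. Together with Lemma \ref{l:two}, this proves (iii) and the identity in (i).

Suppose that $R=V(b)+K^2b^2$ for some $b>0$. Then $g_k=(1-\alpha)^{k+1}$ minimizes $Q(g)+K^2\|g\|_1^2$, and all its coordinates are positive. With $Z=e_0-\sum_kg_k\Delta e_{-k}$, differentiation in $g_k$ gives $\E[Z\Delta e_{-k}]=K^2b$ for every $k\ge0$. Summing, we get $\E[Z(e_0-e_{-n})]=nK^2b$ for every $n$. This is impossible, because the left-hand side is bounded.

\emph{Part (ii).} We first show that $\liminf_tR_{T,t}\ge R$ for each fixed $T$. Take minimizers in \eqref{RTt} and shift time by $t$, which gives the residuals
\[
Z_t=e_0-\sum_kg_k^{(t)}\Delta e_{-k}-\sum_{s=1}^Ta_s^{(t)}e_{s-t}.
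\]
Since $R_{T,t}\le\gamma(0)$, both $\|Z_t\|_2$ and $\|g^{(t)}\|_1$ are bounded. The vectors $a^{(t)}$ are then bounded too, if we choose them orthogonal to the kernel of $\Gamma_T$.

Pass to a subsequence that realizes the lower limit and along which $g^{(t)}$ converges weak$^*$ to some $g$ in $\ell^1=(c_0)^*$. Put $Z=e_0-\sum_kg_k\Delta e_{-k}$. As $\gamma(k)\to0$, we have $\E[Z_te_j]\to\E[Ze_j]$ for every $j$. Hence $Z_t\to Z$ weakly in the closed span of the $e_j$. Lower semicontinuity of the two norms gives
\[
\liminf_tR_{T,t}\ge Q(g)+K^2\|g\|_1^2\ge R.
\]

Now fix $\varphi$ and start from $T_0=0$. Given an admissible law up to time $T_{j-1}$, choose $T_j>T_{j-1}$ with $R_{T_{j-1},T_j}>R-1/j$. Lemma \ref{l:two} provides an admissible extension under which the error at time $T_j$ exceeds $R-1/j$. These laws are consistent, and Kolmogorov's extension theorem yields the required element of $\cP(\gamma,K)$. \qed

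\subsection{Proof of Theorem \ref{t:main}}

The min--max formula obeys a deterministic inequality.

\begin{lemma}\label{l:mm}
Let $\mathcal B\subset[0,\infty[$ be compact, let $m\in\mathbb R$, and let $Y,N$ be continuous functions on $\mathcal B$ with $|Y(b)-m-N(b)|\le Kb$. Then, for every $b^*\in\mathcal B$,
\[
\Big|\min_{a}\max_{b\ge a}\{Y(b)+K(2a-b)\}-m\Big|\le2Kb^*+\max_{b\ge b^*}|N(b)|,
\]
where $a$ and $b$ range over $\mathcal B$.
\end{lemma}

\begin{proof}
For the upper bound take $a=b^*$. Every $b\ge b^*$ satisfies $Y(b)+K(2b^*-b)-m\le N(b)+2Kb^*$. For the lower bound, given any $a$, take $b=\max(a,b^*)$. Then $b-a\le b^*$, and
\[
Y(b)+K(2a-b)-m\ge N(b)-2K(b-a)\ge N(b)-2Kb^*.\qedhere
\]
\end{proof}

It remains to control the noise at all scales above $b^*$ by its variance at the single scale $b^*$. Extend the noise to a strictly stationary sequence indexed by $\mathbb Z$, and put $N_t(b)\coloneqq\sum_{k\ge0}w_k(b)\epsilon_{t-k}$. Then $\|N_t(b)\|_2^2=\widetilde V(b)$.

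For $b\le L$ and $z=1+1/(2L)$, the generating function in \eqref{cascade} gives
\begin{align}\label{env}
w_k(b)\le z^{-k}\prod_{j\ge0}\frac1{1-b_j(z-1)}\le\frac{z^{-k}}{1-b(z-1)}\le2z^{-k}.
\end{align}
In particular, almost surely the series $N_t(b)$ converges absolutely and locally uniformly in $b$.

We use the dominated ergodic theorem (\citealp{wiener}; see also \citealp{krengel}). It states that for any strictly stationary square-integrable sequence $\{\zeta_k\}$,
\[
\Big\|\sup_{n\ge1}\frac1n\sum_{k=0}^{n-1}|\zeta_k|\Big\|_2\le2\|\zeta_0\|_2 .
\]

\begin{lemma}\label{l:max}
For every $b^*\ge0$ we have $\big\|\sup_{b\ge b^*}|N_t(b)|\big\|_2\le\frac{19}9\widetilde V(b^*)^{1/2}$.
\end{lemma}

\begin{proof}
Let $b>b^*$ and $\theta=b^*/b$. For every $j$,
\[
\frac{1+\theta b_j(1-z)}{1+b_j(1-z)}=\theta+\frac{1-\theta}{1+b_j(1-z)}.
\]
Hence $w(b)=\nu*w(b^*)$, where $\nu$ is the law of $\sum_jJ_jG_j$. Here $J_j$ is Bernoulli with mean $1-\theta$, $G_j$ is geometric with mean $b_j$, and all these variables are independent. Consequently
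\[
N_t(b)=\sum_{k\ge0}\nu_kN_{t-k}(b^*).
\]

Condition on $(J_j)$, and let $i$ be the first index with $J_i=1$, which exists almost surely. Put $\beta_i=b_i/(1+b_i)$ and $H=\sum_{j>i}J_jG_j$. Conditionally on $(J_j)$,
\[
\mathbb P(G_i+H=k)\le(1-\beta_i)\beta_i^k\,\E[\beta_i^{-H}],
\]
and
\[
\E[\beta_i^{-H}]\le\prod_{j>i}\frac1{1-b_j/b_i}\le\Big(1-\sum_{r\ge1}20^{-r}\Big)^{-1}=\frac{19}{18}.
\]
So $\nu$ is bounded by $19/18$ times a mixture of geometric laws. A geometric law has nonincreasing weights, so it is a mixture of uniform laws on sets $\{0,\dots,n-1\}$. It follows that
\[
|N_t(b)|\le\frac{19}{18}\sup_{n\ge1}\frac1n\sum_{k=0}^{n-1}|N_{t-k}(b^*)|.
\]
This also holds for $b=b^*$, and the right-hand side does not depend on $b$. Apply the dominated ergodic theorem to $\zeta_k=N_{t-k}(b^*)$.
\end{proof}

\emph{The bound \eqref{finite}.} The noise part of $Y_t(b)$ is
\[
N_t^\circ(b)=N_t(b)+\sum_{k\ge t}w_k(b)(\epsilon_1-\epsilon_{t-k}),
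\]
and $|Y_t(b)-m_t^\star-N_t^\circ(b)|\le K\sum_kkw_k(b)=Kb$. By \eqref{env} with $L=\sqrt t$,
\[
\Big\|\max_{b\le\sqrt t}|N_t^\circ(b)-N_t(b)|\Big\|_2\le4\gamma(0)^{1/2}\sum_{k\ge t}z^{-k}=r_t\,\gamma(0)^{1/2}.
\]
Lemmas \ref{l:mm} and \ref{l:max} now give \eqref{finite}. Letting $t\to\infty$ and applying the Cauchy--Schwarz inequality, we also get
\begin{align}\label{oracle}
\widetilde\cE\le9\inf_{b\ge0}\{\widetilde V(b)+K^2b^2\}.
\end{align}

\emph{Part (i).} Keeping only the first factor of the cascade shows that $\widetilde V(20b/19)\le V(b)$. Thus \eqref{finite} yields
\[
\widetilde\cE^{1/2}\le\tfrac{40}{19}Kb+\tfrac{19}9V(b)^{1/2}\quad\text{for every }b\ge0.
\]
Since $(40/19)^2+(19/9)^2<9$, the Cauchy--Schwarz inequality proves (i).

\emph{Part (ii).} Keeping the first $p$ factors gives a constant $A_p$ such that
\begin{align}\label{decay}
\prod_{j\ge0}|1+b_ju|^{-2}\le\min\{1,A_p(b|u|)^{-2p}\}.
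\end{align}
Let $b>0$ and $\delta=1/(2b)$. Choose $p$ with $4^p\ge2D$, and split $\{|u|>\delta\}$ into dyadic shells. This gives
\begin{align}\label{doub}
\widetilde V(b)\le F(\delta)+A_p\sum_{i\ge0}4^{-p(i-1)}D^{i+1}F(\delta)\le C'_D\,F\Big(\frac1{2b}\Big).
\end{align}
The resulting inequality also holds for $b=0$. By \eqref{Qlow} we obtain $\widetilde V(\|g\|_1)\le4C'_DQ(g)$ for every $g$, and (ii) follows from \eqref{oracle}.

\emph{Part (iii).} Let $b=\|g\|_1$, $M=K^{-\eta/2}$ and $p=\lceil2/\eta\rceil$. Split the integral at $|u|=1/(2b)$. By \eqref{decay} and \eqref{Qlow},
\[
\widetilde V(Mb)\le F\Big(\frac1{2b}\Big)+A_p(M/2)^{-2p}\gamma(0)\le4Q(g)+4^pA_pK^2\gamma(0).
\]
Hence \eqref{oracle} gives $\widetilde\cE\le36K^{-\eta}R+9\cdot4^pA_pK^2\gamma(0)$. Using \eqref{Qlow} when $\|g\|_1\le1/4$, and the penalty otherwise, we find
\[
R\ge\min\{\gamma(0)/4,K^2/16\}\ge K^2\gamma(0)/16.
\]
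This absorbs the second term. \qed

\subsection{Proof of Theorem \ref{t:price}}

The upper bound uses Rademacher--Menshov chaining, and the lower bound adapts Menshov's example based on the Hilbert matrix; see \citet{kashin} for both. These tools also underlie the work of \citet{gaposhkin} on the strong law for weakly stationary sequences.

\emph{Upper bound.} Let $n=\lceil\log_2(1/K)\rceil$ and $\mathcal B=\{0,1,2,4,\dots,2^n\}$. Define
\[
\varphi_t=\min_{a\in\mathcal B}\ \max_{b\in\mathcal B,\,b\ge a}\{S_t(b)+K(2a-b)\}.
\]
Let $b^\circ$ attain $B(\gamma,K)$. Since $B\le V(0)\le1$, we have $b^\circ\le1/K$. Let $a_0$ be the largest element of $\mathcal B$ not exceeding $b^\circ$. Either $b^\circ\le2a_0$, or $a_0=0$ and $b^\circ<1$. In both cases $|1+b^\circ u|^2\le9|1+a_0u|^2$, so $V(a_0)\le9V(b^\circ)$.

Put $r=\lceil\log_2(n+1)\rceil$. List the elements of $\mathcal B$ from $a_0$ upwards as $a_0\le a_1\le\dots\le a_{2^r}$, repeating the last one if necessary. Let $Z_j$ be the noise part of $S_t(a_j)$. Every interval $[0,j]$ is a union of dyadic intervals of distinct lengths, so
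\begin{align}\label{chain}
\big\|\max_j|Z_j|\big\|_2\le\|Z_0\|_2+\sum_{l=0}^r\Big(\sum_{0\le i<2^{r-l}}\|Z_{(i+1)2^l}-Z_{i2^l}\|_2^2\Big)^{1/2}.
\end{align}
The right-hand side depends on the law only through $\gamma$. With $H_b=1/(1+bu)$, we have $\|Z_j-Z_k\|_2^2\to\int|H_{a_j}-H_{a_k}|^2d\mu$ as $t\to\infty$.

For $b\ge a_0$ we have $|1+bu|^2\ge|1+a_0u|^2+(b-a_0)^2|u|^2$. Therefore
\[
\int_{a_0}^\infty|\partial_bH_b|\,db=\int_{a_0}^\infty\frac{|u|\,db}{|1+bu|^2}\le\frac\pi2|H_{a_0}|.
\]
A sum of squared increments is at most the square of the total variation. So each inner sum in \eqref{chain} has limit at most $(\pi/2)^2V(a_0)$. Lemma \ref{l:mm} with $b^*=a_0$ gives
\[
\cE(\varphi,\cP(\gamma,K))^{1/2}\le2Kb^\circ+3\Big(1+\frac\pi2(r+1)\Big)V(b^\circ)^{1/2}.
\]
As $r\asymp\log\log(1/K)$, the upper bound follows.

\emph{Lower bound.} We construct paths $x_1,\dots,x_n$ that have two explanations each. Under one autocovariance they are all pure noise, while under another one the path $x_i$ carries a large trend.

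Let $n=\lfloor\log_4(1/K)\rfloor$ and fix $t$. For $1\le j\le2n$ let $\gamma_j(k)=\exp(-|k|/2^j)$, and define $\psi_j\in\mathbb R^t$ by $\psi_j(s)=\gamma_j(t-s)$. Then $\psi_j(t)=1$ and $|\Delta\psi_j|\le2^{-j}$. Write $\Gamma[\gamma]$ for the $t\times t$ covariance matrix of $\gamma$. The vector $\psi_j$ is the last column of $\Gamma[\gamma_j]$ and $\gamma_j(0)=1$, so the Cauchy--Schwarz inequality gives
\begin{align}\label{psd}
\langle a,\psi_j\rangle^2\le a^\top\Gamma[\gamma_j]\,a,\qquad a\in\mathbb R^t.
\end{align}
For $1\le i\le n$ set
\[
h_i=K2^i\sum_{j=i+1}^{2n}\frac{\psi_j}{j-i},\qquad y_i=K2^i\sum_{j=1}^{i-1}\frac{\psi_j}{j-i},\qquad x_i=h_i+y_i .
\]
Then $|\Delta h_i|\le K$ and $h_i(t)\ge K2^i\log n$. Consider the autocovariances
\[
\gamma^{(0)}=\pi^2K^2\sum_{j=1}^{2n}\gamma_j,\qquad\gamma^{(i)}=2K^24^i\sum_{j=1}^i\gamma_j\quad(1\le i\le n).
\]
They do not depend on $t$, and for small $K$ their values at $0$ lie in $]0,1]$.

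By \eqref{V}, the value of $V(2^i)$ for the autocovariance $\gamma_j$ is at most $(1+2^{j+1})/(1+2^{i+1})\le\frac32\,2^{j-i}$. Taking $b=0$ and $b=2^i$ respectively, we get
\begin{align}\label{Bs}
B(\gamma^{(0)},K)\le2\pi^2nK^2,\qquad B(\gamma^{(i)},K)\le7K^24^i.
\end{align}

We now define $n+1$ laws on $\mathbb R^t$. For $i\ge1$, law $i$ gives probability $1/2$ to each of $h_i\pm y_i$. Its trend is $h_i$. Its covariance is dominated by $\Gamma[\gamma^{(i)}]$, by \eqref{psd} and the inequality
\[
\langle a,y_i\rangle^2\le\frac{\pi^2}6K^24^i\sum_{j<i}\langle a,\psi_j\rangle^2 .
\]
Law $0$ gives probability $4^{-i}/2$ to each of $\pm x_i$, $1\le i\le n$, and the remaining mass to the zero vector. Its trend is zero. Hilbert's inequality (see \citealp{mv}) states that the matrix with entries $1/(j-i)$ for $j\ne i$ and zero diagonal has operator norm at most $\pi$ on $\ell^2$. Hence, under law $0$,
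\[
\E[\langle a,X\rangle^2]=K^2\sum_{i=1}^n\Big(\sum_{j\ne i}\frac{\langle a,\psi_j\rangle}{j-i}\Big)^2\le\pi^2K^2\sum_{j=1}^{2n}\langle a,\psi_j\rangle^2\le a^\top\Gamma[\gamma^{(0)}]\,a .
\]

To make the covariances exact, replace $X$ by $X+JG/\sqrt p$. Here $J$ is Bernoulli with mean $p$, $G$ is centred Gaussian with the missing covariance, and $X,J,G$ are independent. The new law is admissible, and the mean squared error under it is at least $1-p$ times the original one. Letting $p\to0$, we see that the worst error over $\cP(\gamma^{(i)},K)$ at time $t$ is at least the error under law $i$, for $0\le i\le n$.

Let $\varphi$ be any estimator. If $\varphi_t(x_i)\le\frac12K2^i\log n$ for some $i$, its error under law $i$ is at least $\frac18K^24^i\log^2n$. Otherwise its error under law $0$ is at least
\[
\sum_{i=1}^n\frac{4^{-i}}2\cdot\frac{K^24^i\log^2n}4=\frac{nK^2\log^2n}8.
\]
By \eqref{Bs}, for each $t$ there is thus an index $i\in\{0,\dots,n\}$ for which the worst error over $\cP(\gamma^{(i)},K)$ is at least
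\[
\frac{\log^2n}{16\pi^2}\,B(\gamma^{(i)},K).
\]
One index occurs for infinitely many $t$. Since $\log n\sim\log\log(1/K)$, the proof is complete. \qed

\subsection{Proof of Theorem \ref{t:ses}}

\emph{Part (i).} Suppose that \eqref{cond} holds; necessarily $C\ge1$. For $b=\|g\|_1>0$, \eqref{Qlow} gives
\[
V(b)\le W(1/b)\le4W(1/(2b))\le16C\,Q(g).
\]
Also $V(0)=Q(0)$. Hence $B\le16CR$.

For the converse we compare single and double smoothing, as is done for moduli of smoothness by \citet{rathore}. Suppose that $B\le CR$ for all $K$, with $C\ge1$, and put $A=\sqrt{5C}$. Fix $b\ge1$. Applying SES twice gives mean lag $2b$ and variance $V_2(b)=\int|1+bu|^{-4}d\mu>0$. For $K^2=V_2(b)/b^2$ we therefore have $R\le5V_2(b)$.

A minimizer $b'$ in the definition of $B$ then satisfies $b'\le Ab$ and $V(b')\le A^2V_2(b)$. Since $V$ is nonincreasing and $|1+Abu|^2\le A^2|1+bu|^2$,
\[
V(b)\le A^2V(Ab)\le A^2V(b')\le A^4V_2(b).
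\]
Let $M=\sqrt2A^2$. Splitting the integral at $|u|=M/b$ gives $V_2(b)\le F(M/b)+V(b)/M^2$, and so $V(b)\le2A^4F(M/b)$.

As $b\ge1$, we have $|1+bu|^2\le3\max(1,b^2|u|^2)$. Thus
\[
W(M/b)\le M^2W(1/b)\le3M^2V(b)\le6M^2A^4F(M/b).
\]
This proves \eqref{cond} for $\delta\le M$. For $\delta>M\ge2$ we have $W(\delta)=F(\delta)$.

\emph{Part (ii).} Given $g$, let $b=\max(\|g\|_1,1/\pi)$. By \eqref{Qlow} and an absolutely convergent Fourier expansion,
\[
Q(g)\ge\int(1-b|\lambda|)_+^2d\mu=\frac1{3\pi b}\sum_{k\in\mathbb Z}\gamma(k)\,\phi(|k|/b),\qquad\phi(x)\coloneqq\frac{6(x-\sin x)}{x^3},
\]
with $\phi(0)=1$. We claim that $\phi(x)\ge e^{-x/2}$ for $x\ge0$. On $[0,4]$ we have $\phi(x)\ge1-x^2/20$, and the concave function $1-x^2/20-e^{-x/2}$ is nonnegative at both endpoints. For $x\ge4$ we have $x^2\phi(x)\ge9/2>16e^{-2}\ge x^2e^{-x/2}$.

Now put $b'=(\pi b-1)/2$. Then $0\le b'\le\frac\pi2\|g\|_1$ and
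\[
\frac{b'}{b'+1}=\frac{\pi b-1}{\pi b+1}\le e^{-2/(\pi b)}\le e^{-1/(2b)}.
\]
Since $\gamma\ge0$, a termwise comparison with \eqref{V} gives $V(b')\le3Q(g)$. As $\pi^2/4<3$, we conclude that $B\le3R$.

\emph{Part (iii).} Both $V$ and $Q$ are linear in $\gamma$, so it suffices to treat $\gamma(k)=\theta^{|k|}$. For $\theta=1$ both equal $1$. Let $\theta<1$, $\ell=\theta/(1-\theta)$ and $b=\|g\|_1$, and put $p=2b+1$ and $q=2\ell+1$. Then $d\mu=q|1+\ell u|^{-2}d\lambda/(2\pi)$, and
\[
\frac{1-u\hat g}{1+\ell u}=1-u\hat f,\qquad\text{where}\quad\hat f=\frac{\ell+\hat g}{1+\ell u}\quad\text{and}\quad\|f\|_1\le\ell+b .
\]
Let $h$ be the piecewise linear function on $[0,\infty[$ with $h(0)=1$ and $h(k+1)=f_k$ for $k\ge0$. Parseval's identity gives $Q(g)=q\int_0^\infty h'(x)^2dx$. Moreover $\int_0^\infty|h|\le L\coloneqq\ell+b+\frac12$.

Integration by parts and the Cauchy--Schwarz inequality yield
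\[
2L\le3L-\int_0^{3L}h(x)\,dx=-\int_0^{3L}(3L-x)h'(x)\,dx\le\Big(9L^3\int_0^\infty h'(x)^2dx\Big)^{1/2}.
\]
Since $2L=p+q-1$, it follows that
\[
Q(g)\ge\frac{4q}{9L}=\frac89\cdot\frac q{p+q-1}.
\]
On the other hand, summing the geometric series in \eqref{V} gives
\[
V(b)=\frac{pq+1}{p(p+q)}\le\frac q{p+q-1},
\]
where the inequality is equivalent to $(p-1)(q-1)\ge0$. Hence $V(b)\le\frac98Q(g)$. \qed

\end{document}
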